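# Gâteaux Differentiable Distance Functions and a Parametric Form of Asplund's Theorem

Claude

*Autonomous unpublished manuscript*

On a Banach space with rotund dual, a closed set whose distance function is Fréchet differentiable off the set is known to be convex. With Gâteaux in place of Fréchet differentiability this fails in every infinite dimensional Banach space, whatever the norm. However, in a uniformly smooth space a non-empty closed set with the Gâteaux property is a retract of the space and has convex weak closure. The proof rests on a parametric form of Asplund's theorem. For a continuous convex function on an Asplund space, and for a distance function off its set in a uniformly smooth space, the subdifferential has dimension at most $m$ and is norm upper semi-continuous at *every* point of a generic continuous $m$-parameter family. If the uniformly smooth space has the Kadec–Klee property, every point of such a family has a nearest point in the set.

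## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B(X)$ and unit sphere $S(X)$. Open and closed balls are written $B(x;r)$ and $B[x;r]$. Our subject is the *distance function*

$$\phi(x)=\inf\{\|x-k\|:k\in K\}$$

of a non-empty closed set $K$, and what its differentiability reveals about $K$. A sequence $(k_n)$ in $K$ is *minimizing* for $x$ if $\|x-k_n\|\to\phi(x)$. A point of $K$ at which the infimum is attained is a *nearest point* to $x$.

A real function $\psi$ is *Gâteaux differentiable* at $x$ if there is a functional $\psi'(x)\in X^*$ such that

$$\frac{\psi(x+ty)-\psi(x)}{t}\to\psi'(x)(y)\qquad\text{as } t\to0$$

for each $y\in X$. It is *Fréchet differentiable* there if the convergence is uniform on $S(X)$. The derivative of the norm at $x$, when it exists, is written $f_x$. A space is *rotund* if its unit sphere contains no segment.

Extending an argument of Vlasov [22], Borwein, Fitzpatrick and Giles [6, Theorem 18] proved that $K$ is convex whenever $X^*$ is rotund and $\phi$ has a Gâteaux derivative *of norm one* at each point of $X\setminus K$. The condition on the norm of the derivative is automatic where $\phi$ is Fréchet differentiable, and where a nearest point exists [6, Lemma 15 and Corollary 6]. They also observed, from an example of Fitzpatrick [8], that it can fail at an individual point of Gâteaux differentiability. Two questions remain. Does Gâteaux differentiability at all points of $X\setminus K$ force $K$ to be convex? If not, what does it force? The non-convex Chebyshev sets recently constructed in Hilbert space [24] do not settle either question, since by [6, Theorem 17] their distance functions are not Gâteaux differentiable throughout $X\setminus K$.

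In Section 2 we show that the answer to the first question is negative in every infinite dimensional Banach space (Theorem 2). In Section 4 we give an answer to the second in uniformly smooth spaces, a class which includes $L_p$ for $1<p<\infty$. There, Gâteaux differentiability on $X\setminus K$ implies that the weak closure of $K$ is convex, and that for each $\varepsilon>0$ there is a continuous retraction $r$ of $X$ onto $K$ with

$$\|x-r(x)\|\le(1+\varepsilon)\phi(x)\qquad\text{for all }x\in X$$

(Theorem 14).

The obstacle to the second result is the set of points where $\phi$ is Gâteaux but not Fréchet differentiable. Generic differentiability theorems show that this set is of the first category, but a set of the first category can still separate the space. We have to move a whole continuous family of points off it at once. Section 3 shows that this can be done for the subdifferential of any continuous convex function on an Asplund space, and more generally for submonotone mappings (Theorem 7). Along a generic continuous mapping of the $m$-dimensional cube, the subdifferential is everywhere norm upper semi-continuous and of dimension at most $m$. The case $m=0$ is the generic differentiability theorem which originates with Asplund [2].

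## 2. Non-convex Sets with Gâteaux Differentiable Distance Functions

Klee [12] found a subset of Hilbert space with bounded convex complement in which no point has two nearest points, and our sets also have convex complement. In Hilbert space the complement of a suitable ellipsoid will serve, and we claim no novelty for that case. The point here is that no norm on any infinite dimensional space escapes. The use of weak\* null sequences to separate Gâteaux from Fréchet differentiability follows Borwein and Fabian [5].

**Lemma 1.** *Consider a convex, weak\* compact, weak\* metrizable set $D\subset B(X^*)$ such that $D\cap S(X^*)$ has more than one point and is weak\* dense in $D$. Given $\varepsilon>0$, there is a function $q:D\to[0,\varepsilon]$ such that, with*

$$\psi(x)=\max_{f\in D}\,\bigl(f(x)-q(f)\bigr),\qquad K=\{x:\psi(x)\ge1\},$$

*the set $K$ is non-empty, closed and not convex, and its distance function is Gâteaux differentiable on $X\setminus K$.*

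*Proof.* Since $D$ is compact and metrizable, some sequence $(x_j)$ in $B(X)$ separates its points. Put $q(f)=\varepsilon\sum_{j\ge1}2^{-j}f(x_j)^2$. This function is weak\* continuous and strictly convex on $D$. So the maximum defining $\psi(x)$ is attained at exactly one point $f^x$, and by compactness $x\mapsto f^x$ is norm to weak\* continuous. For $t>0$,

$$f^x(y)\le\frac{\psi(x+ty)-\psi(x)}{t}\le f^{x+ty}(y).$$

Hence $\psi$ is Gâteaux differentiable on $X$. It is also convex, with Lipschitz constant one.

For each $f\in D\cap S(X^*)$ the set $K$ contains the half-space $\{f\ge1+q(f)\}$. A point $x\notin K$ is at distance $1+q(f)-f(x)$ from this half-space. Taking the infimum over $f$ and using density, we get $\phi(x)\le1-\psi(x)$. The Lipschitz property of $\psi$ gives the reverse inequality. Thus $\phi=1-\psi$ on the open set $X\setminus K$, which contains $0$.

Finally, $X\setminus K$ lies in $\{f<1+q(f)\}$ for two different functionals $f$ of norm one, so it contains no half-space. By the separation theorem $K$ is not convex. ∎

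We use two published facts. By Rosenthal's theorem [18], in a Banach space with no subspace isomorphic to $\ell_1$ every bounded sequence has a weakly Cauchy subsequence. By a theorem of Hagler and Johnson [10] (see also [15]), if $X^*$ has a subspace isomorphic to $\ell_1$ then $X$ has an infinite dimensional separable quotient. We do not assume that every Banach space has such a quotient.

**Theorem 2.** *Every infinite dimensional Banach space $X$ contains a non-convex closed set $K$ whose distance function is Gâteaux differentiable on $X\setminus K$. If $X$ is separable and $\varepsilon>0$, we may arrange that*

$$B(0;1)\subset X\setminus K\subset B(0;1+\varepsilon).$$

*Proof.* It is enough to find a set $D$ as in Lemma 1.

If $X$ has an infinite dimensional separable quotient $X/N$, let $D$ be the unit ball of $N^\perp=(X/N)^*$. It is weak\* metrizable, and its sphere is weak\* dense in it. For separable $X$ take $N=\{0\}$. Then $\|x\|-\varepsilon\le\psi(x)\le\|x\|$, which gives the stated inclusions.

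This covers every reflexive space, on taking for $N$ the annihilator of an infinite dimensional separable subspace of $X^*$. It also covers every space whose dual contains $\ell_1$.

In the remaining case $X^*$ is not reflexive and, by Rosenthal's theorem, contains a weakly Cauchy sequence which is not weakly convergent. Subtract its weak\* limit and discard finitely many terms. We obtain a weak\* null sequence $(f_n)$ and an $F\in X^{**}$ with $F(f_n)\ge1$ for all $n$. Put

$$A=\Bigl\{a\in\ell_1:\ a_n\ge0\text{ for all }n,\ \Bigl\|\sum a_nf_n\Bigr\|\le1\Bigr\},\qquad D=\Bigl\{\sum a_nf_n:a\in A\Bigr\}.$$

The mapping $a\mapsto\sum a_nf_n$ is the adjoint of the operator $x\mapsto(f_n(x))$ from $X$ to $c_0$, so it is weak\* continuous and $A$ is weak\* closed. For $a\in A$,

$$\sum a_n\le F\Bigl(\sum a_nf_n\Bigr)\le\|F\|.$$

Hence $A$ is weak\* compact and metrizable, and so is its continuous image $D$.

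Let $f\in D$. Since $F(f+tf_n)\ge t$ for $t\ge0$, there is a $t_n\in[0,\|F\|]$ with $\|f+t_nf_n\|=1$. These functionals belong to $D$ and converge weak\* to $f$. So $D\cap S(X^*)$ is weak\* dense in $D$. As $0\in D$, it has more than one point. ∎

If $X^*$ is not rotund, Lemma 1 applies with $D$ a segment in $S(X^*)$, and the resulting set $K$ is weakly closed. In finite dimensions, Gâteaux and Fréchet differentiability agree for Lipschitz functions. Together with [6, Lemma 15 and Theorem 18], these remarks give a complete answer to the first question.

**Corollary 3.** *A Banach space $X$ has the property that every non-empty closed set $K$ whose distance function is Gâteaux differentiable on $X\setminus K$ is convex, if and only if $X$ is finite dimensional and $X^*$ is rotund.*

## 3. The Dimension of a Subdifferential along a Generic Family of Points

Preiss and Zajíček [17] showed that, when $X^*$ is separable, the points where a convex function is not Fréchet differentiable form a countable union of sets which avoid wide cones. Zajíček [23] covered the points of large subdifferential in a separable space by Lipschitz surfaces of large codimension. Lindenstrauss and Preiss [14] proved that, when $X^*$ is separable, a continuous convex function is Fréchet differentiable at *almost every* parameter value of a typical smooth family of points. We use both cones and Lipschitz surfaces, but we need a conclusion at every parameter value.

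Recall that $X$ is an *Asplund space* if and only if every non-empty bounded subset of $X^*$ has non-empty relatively weak\* open subsets of arbitrarily small diameter [16]. Reflexive spaces are Asplund. An *usco* into $X^*$ is a weak\* upper semi-continuous set-valued mapping with weak\* compact values. It is convenient to allow empty values.

Let $\Omega\subset X$ be non-empty and open. We call a locally bounded usco $T$ from $\Omega$ into $X^*$, with non-empty values, *submonotone* if for each $\varepsilon>0$ every point of $\Omega$ has a neighbourhood $U$ such that

$$(f-g)(x-y)\ge-\varepsilon\|x-y\|\qquad\text{for all }x,y\in U,\ f\in T(x),\ g\in T(y).\tag{1}$$

This is Spingarn's strict submonotonicity [19]; see [9] for the theory in Banach spaces. The subdifferential of a continuous convex function is an example.

Let $I^m=[0,1]^m$, where $I^0$ is a point. The set $C(I^m,\Omega)$ of continuous mappings of $I^m$ into $\Omega$ is open in the Banach space $C(I^m,X)$, and so is a Baire space. We say that a mapping *misses* a set if its range does. The mappings which miss a given relatively closed subset of $\Omega$ form an open set.

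Our first lemma is purely geometrical.

**Lemma 4.** *Consider an integer $m\ge0$, the number $\theta=1/(24(m+1))$, a number $\rho>0$ and a set $M\subset X$. Suppose that for each $x\in M$, each compact $Q\subset X$ and each $\tau>0$ there is an $\ell\in S(X^*)$ such that $|\ell|\le\tau$ on $Q$ and*

$$\ell(y-x)\le\theta\|y-x\|+\tau\qquad\text{for all }y\in M\cap B(x;\rho).\tag{2}$$

*Then the mappings which miss $M$ are dense in $C(I^m,X)$.*

*Proof.* Let $\gamma\in C(I^m,X)$ and $0<t<\rho/4$. Cover $I^m$ by non-empty open sets $O_1,\dots,O_n$, no point lying in more than $m+1$ of them, with $\operatorname{diam}\gamma(O_i)<t$. Let $(\lambda_i)$ be a partition of unity subordinate to this cover. Call the index $i$ *near* if the distance between $\gamma(O_i)$ and $M$ is at most $t$. For such an $i$ choose $x_i\in M$ with

$$\|\gamma(p)-x_i\|<3t\qquad\text{for all }p\in O_i.$$

For all other $i$ put $z_i=0$.

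Taking the near indices in increasing order, we choose $\ell_i\in S(X^*)$ and $z_i\in B(X)$ as follows. Let $E_i$ be the span of the functionals already chosen. Choose a finite set $N_i\subset S(X)$ with $\max_{N_i}|e|\ge\frac34\|e\|$ for all $e\in E_i$. Let $\ell_i$ be given by the hypothesis at $x_i$, with $\tau=\theta t$ and

$$Q=(\gamma(I^m)-x_i)\ \cup\ \{tz_j:j<i\}\ \cup\ tN_i.$$

For every $e\in E_i$,

$$\|\ell_i-e\|\ge\max\bigl\{1-\|e\|,\ \tfrac34\|e\|-\theta\bigr\}\ge\tfrac25 .$$

Since $E_i$ is finite dimensional, there is therefore a $z_i\in B(X)$ annihilated by $E_i$ with $\ell_i(z_i)>\frac13$.

Define $\tilde\gamma(p)=\gamma(p)+t\sum_j\lambda_j(p)z_j$, so that $\|\tilde\gamma-\gamma\|\le t$. Suppose that $y=\tilde\gamma(p)\in M$. Choose $i$ with $\lambda_i(p)\ge1/(m+1)$. Then $i$ is near and $\|y-x_i\|<4t<\rho$, so (2) gives

$$\ell_i(y-x_i)\le5\theta t.$$

On the other hand, $\ell_i(z_j)=0$ for $j>i$, while $|\ell_i(tz_j)|\le\theta t$ for $j<i$ and $|\ell_i(\gamma(p)-x_i)|\le\theta t$. Hence

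$$\ell_i(y-x_i)\ge\frac{t}{3(m+1)}-2\theta t=6\theta t.$$

This contradiction shows that $\tilde\gamma$ misses $M$. ∎

The next lemma is the familiar argument with minimal uscos [16]. We will apply it on a space of mappings.

**Lemma 5.** *Consider an Asplund space $X$ and a bounded usco $\Phi$, with non-empty values, from a non-empty topological space $\mathcal O$ into $X^*$. Given $\varepsilon>0$, there are an $f_0\in X^*$ and a non-empty open $\mathcal O'\subset\mathcal O$ such that $\Phi(\gamma)$ meets $B[f_0;\varepsilon]$ for every $\gamma\in\mathcal O'$.*

*Proof.* By Zorn's lemma $\Phi$ contains a minimal usco $\Psi$ with non-empty values. Choose a weak\* open $V$ such that $V\cap\Psi(\mathcal O)$ is non-empty and has diameter less than $\varepsilon$, and let $f_0$ be a point of this set. The usco $\gamma\mapsto\Psi(\gamma)\setminus V$ is strictly smaller than $\Psi$, so it has an empty value. Hence the open set $\mathcal O'=\{\gamma:\Psi(\gamma)\subset V\}$ is non-empty. ∎

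Given a submonotone usco $T$, let $G$ denote the set of $x\in\Omega$ such that $T(x)$ is norm compact and $T$ is norm upper semi-continuous at $x$. To describe its complement we define, for $\eta>0$, the set $L_\eta(x)$ of all $f\in X^*$ such that

$$\operatorname{diam}\bigl(T(U)\cap V\bigr)>\eta$$

for every neighbourhood $U$ of $x$ and every weak\* neighbourhood $V$ of $f$. The graph of $L_\eta$ is closed for the product of the norm and weak\* topologies, and is contained in the graph of $T$. So $L_\eta$ is an usco, and

$$A_\eta=\{x\in\Omega:L_\eta(x)\ne\emptyset\}$$

is closed in $\Omega$. We claim that

$$G=\Omega\setminus\bigcup_{n\ge1}A_{1/n}.\tag{3}$$

If $x\notin A_\eta$, then by weak\* compactness and upper semi-continuity there is a neighbourhood $U$ of $x$ such that $T(U)$ lies within $\eta$ of a finite subset of $T(x)$. If this holds for every $\eta=1/n$, then $x\in G$. Conversely, let $x\in G$. The norm and weak\* topologies agree on $T(x)$. So if $x_\alpha\to x$ and a net $g_\alpha\in T(x_\alpha)$ converges weak\*, it converges in norm. Hence each $L_\eta(x)$ is empty. This proves (3).

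**Lemma 6.** *Consider a submonotone usco $T$ on an open subset $\Omega$ of an Asplund space. For each $m\ge0$ and $\eta>0$, the mappings which miss $A_\eta$ form a dense open subset of $C(I^m,\Omega)$.*

*Proof.* Suppose that every member of a non-empty open set $\mathcal O\subset C(I^m,\Omega)$ meets $A_\eta$. Shrinking $\mathcal O$, we may assume that $T$ is bounded on the union of the ranges of its members. Then

$$\Phi(\gamma)=L_\eta\bigl(\gamma(I^m)\bigr)$$

defines a bounded usco on $\mathcal O$ with non-empty values. With $\theta$ as in Lemma 4, put $\varepsilon=\theta\eta/6$, and let $f_0$ and $\mathcal O'$ be given by Lemma 5.

Fix $\gamma_0\in\mathcal O'$. By compactness there is a $\rho>0$ such that, for each $c\in\gamma_0(I^m)$, the ball $U=B(c;2\rho)$ lies in $\Omega$ and satisfies (1). Let $M$ be the set of those $x$, at distance less than $\rho$ from $\gamma_0(I^m)$, for which $L_\eta(x)$ meets $B[f_0;\varepsilon]$. Every mapping sufficiently close to $\gamma_0$ meets $M$. We obtain a contradiction by showing that $M$ satisfies the hypothesis of Lemma 4.

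Let $x\in M$ and $f\in L_\eta(x)\cap B[f_0;\varepsilon]$, and let $Q$ and $\tau$ be given. On bounded sets, weak\* convergence is uniform on $Q$. So the definition of $L_\eta$ provides $x'$ and $g\in T(x')$ with

$$\|x'-x\|<\min\{\rho,\tau/2\},\qquad\|g-f\|>\eta/2,\qquad|g-f|\le\tau\eta/2\ \text{ on }Q.$$

Put $\ell=(g-f)/\|g-f\|$. Then $|\ell|\le\tau$ on $Q$.

If $y\in M\cap B(x;\rho)$, there is an $f'\in T(y)$ with $\|f'-f\|\le2\varepsilon$. The points $y$ and $x'$ lie in one of the balls $B(c;2\rho)$, so (1) gives

$$(g-f)(y-x')=(g-f')(y-x')+(f'-f)(y-x')\le3\varepsilon\|y-x'\|.$$

Thus $\ell(y-x')\le\theta\|y-x'\|$, and

$$\ell(y-x)\le\theta\|y-x\|+2\|x-x'\|\le\theta\|y-x\|+\tau,$$

which is (2). ∎

We can now prove the parametric theorem. By the dimension of a set we mean that of its affine hull.

**Theorem 7.** *Consider a submonotone usco $T$ on an open subset $\Omega$ of an Asplund space, and an integer $m\ge0$. There is a residual set of $\gamma\in C(I^m,\Omega)$ such that, at every point $x\in\gamma(I^m)$, the set $T(x)$ has dimension at most $m$ and $T$ is norm upper semi-continuous.*

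*Proof.* By Lemma 6 and (3), the mappings with range in $G$ form a residual set. It remains to bound the dimension.

Call $(f_0,\dots,f_{m+1})$ *$\eta$-independent* if

$$\Bigl\|\sum_{j=1}^{m+1}a_j(f_j-f_0)\Bigr\|\ge\eta\sum_{j=1}^{m+1}|a_j|\qquad\text{for all real }a_1,\dots,a_{m+1}.$$

Let $C_\eta$ be the set of $x$ for which $T(x)$ contains an $\eta$-independent system. If $T(x)$ has dimension greater than $m$, then $x\in C_{1/n}$ for some $n$. So it suffices to show that each non-empty open $\mathcal O\subset C(I^m,\Omega)$ has a non-empty open subset whose members all miss $C_\eta$.

Put $\varepsilon=\eta/(18(m+1))$ and choose $\gamma_0\in\mathcal O$ with range in $G$. By compactness there are an open set $N\supset\gamma_0(I^m)$ and a finite set $P\subset X^*$ such that $T(N)\subset P+\varepsilon B(X^*)$. We may assume that all members of $\mathcal O$ have range in $N$. For each $\frac\eta2$-independent system $F=(f_0,\dots,f_{m+1})$ drawn from $P$, let

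$$M_F=\{x\in\Omega:\ T(x)\text{ meets }B[f_j;\varepsilon]\text{ for each }j\}.$$

These finitely many sets are closed in $\Omega$ and cover $C_\eta\cap N$. We need therefore only show that, for fixed $F$, the mappings which miss $M_F$ are dense.

Give $\mathbb R^{m+1}$ the maximum norm $|\cdot|$, and define $\Lambda:X\to\mathbb R^{m+1}$ by

$$\Lambda x=\bigl((f_j-f_0)(x)\bigr)_{j=1}^{m+1}.$$

The adjoint of $\Lambda$ is bounded below by $\eta/2$, so each coordinate vector has a preimage of norm at most $3/\eta$. Hence $\Lambda$ has a linear right inverse $R$ with

$$\|R\|\le\frac{3(m+1)}{\eta}=\frac1{6\varepsilon}.$$

Let $x,y\in M_F$ lie in a set $U$ for which (1) holds. Apply (1) to an element of $T(x)$ near $f_j$ and an element of $T(y)$ near $f_0$, and then interchange $x$ and $y$. We find that

$$|\Lambda(x-y)|\le3\varepsilon\|x-y\|.\tag{4}$$

Now let $\gamma\in C(I^m,\Omega)$ be Lipschitz; such mappings are dense. Put

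$$Z=\{(p,v)\in I^m\times\mathbb R^{m+1}:\ \gamma(p)+Rv\in M_F\}.$$

By (4), each point of $Z$ has a neighbourhood in which any two points $(p,v)$ and $(p',v')$ of $Z$ satisfy

$$|v-v'|\le(\|\Lambda\|+3\varepsilon)\|\gamma(p)-\gamma(p')\|+\tfrac12|v-v'|.$$

So $Z$ is covered by the graphs of countably many Lipschitz mappings from subsets of $I^m$ into $\mathbb R^{m+1}$. Its projection on $\mathbb R^{m+1}$ therefore has Lebesgue measure zero. Hence $\gamma+Rv$ misses $M_F$ for some arbitrarily small $v$. ∎

A continuous convex function is Fréchet differentiable precisely where its subdifferential is single-valued and norm upper semi-continuous [16]. So we have the following special case.

**Corollary 8.** *Consider a continuous convex function $\psi$ on an open convex subset $\Omega$ of an Asplund space, and $m\ge0$. For a residual set of $\gamma\in C(I^m,\Omega)$, at each point of $\gamma(I^m)$ the subdifferential of $\psi$ has dimension at most $m$, and $\psi$ is Fréchet differentiable there if it is Gâteaux differentiable there.*

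The bound $m$ cannot be lowered when $\dim X\ge m$. Take $\psi=|f_1|+\dots+|f_m|$, where $f_i(e_j)=\delta_{ij}$. By Brouwer's theorem every mapping near $p\mapsto\sum(2p_j-1)e_j$ meets $\bigcap\ker f_j$, and there the subdifferential has dimension $m$.

For the application we pass from cubes to the whole of $\Omega$. The argument is standard in the theory of homotopy negligible sets; compare Toruńczyk [21].

**Corollary 9.** *Consider a submonotone usco $T$ on an open subset $\Omega$ of an Asplund space. Let $\delta$ be a positive continuous function on $\Omega$ with $B(x;\delta(x))\subset\Omega$ for all $x$. Then there is a continuous mapping $h:\Omega\to G$ with $\|h(x)-x\|<\delta(x)$ for all $x\in\Omega$.*

*Proof.* Let $U\subset\Omega$ be non-empty, open and convex. We show first that each continuous mapping of $\partial I^m$ into $G\cap U$ extends to a continuous mapping of $I^m$ into $G\cap U$. For $m=0$ this means that $G\cap U$ is non-empty, which follows from Theorem 7.

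The continuous extensions with values in $U$ form a non-empty Baire space $\mathcal E$, and those which miss $A_\eta$ form an open subset. To see that this subset is dense, let $\gamma\in\mathcal E$. On some neighbourhood $O$ of $\partial I^m$ the values of $\gamma$ stay at a positive distance from $A_\eta$. Take a continuous $\chi:I^m\to[0,1]$ which is $0$ on $\partial I^m$ and $1$ off $O$. If $\tilde\gamma$ misses $A_\eta$ and is close enough to $\gamma$, then $\gamma+\chi(\tilde\gamma-\gamma)$ belongs to $\mathcal E$ and misses $A_\eta$. The extension property now follows from Lemma 6, (3) and Baire's theorem.

Choose a locally finite partition of unity $(\lambda_i)$ on $\Omega$ such that each $\lambda_i$ vanishes off an open ball $U_i\subset\Omega$, with $\operatorname{diam}U_i<\delta(x)$ for all $x\in U_i$. Let $\mathcal N$ be the nerve of the cover by the sets $\{\lambda_i>0\}$. For a simplex $\sigma$ of $\mathcal N$, let $U_\sigma$ be the convex hull of the balls $U_i$ corresponding to its vertices. If $\lambda_i(x)>0$ for every vertex $i$ of $\sigma$, then

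$$U_\sigma\subset B(x;\delta(x))\subset\Omega.$$

The sets $U_\sigma$ are open and convex, and increase with $\sigma$. By the extension property and induction on skeleta, there is a mapping $H:\mathcal N\to G$, continuous on each simplex, with $H(\sigma)\subset U_\sigma$. Let $h(x)$ be the value of $H$ at the point with barycentric coordinates $(\lambda_i(x))$. Local finiteness makes $h$ continuous. ∎

## 4. Generic Families of Nearest Point Problems and the Convexity Which Survives Gâteaux Differentiability

In Hilbert space the function $\|x\|^2-\phi(x)^2$ is convex, as Asplund [3] observed, so convex analysis applies directly to distance functions. Strömberg [20] has determined in that setting the homotopy type of the set where $\phi$ is not Fréchet differentiable. Our concern is with the complement of that set, in spaces where Asplund's device is not available. Related connectedness theorems of Vlasov, Konyagin, Tsar'kov and others are surveyed in [1] and [4].

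In this section $X$ is uniformly smooth, $K$ is a non-empty closed proper subset, and $\Omega=X\setminus K$. Then $X$ is reflexive, and $u\mapsto f_u$ is uniformly norm continuous on sets bounded away from $0$. There is also a non-decreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that

$$\|u+z\|\le\|u\|+f_u(z)+\|z\|\,\omega(\|z\|/\|u\|)\qquad\text{for all }u\ne0,\ z\in X.\tag{5}$$

We write $\partial\phi$ for the Clarke subdifferential, which is a bounded usco with non-empty values [7]. Since the norm is uniformly Gâteaux differentiable, [6, Theorem 8 and Corollary 9] give the following facts for $x\in\Omega$.

(a) $\partial\phi(x)$ coincides with the Michel–Penot subdifferential. It is the weak\* closed convex hull of the weak\* cluster points of $f_{x-k}$ as $\|x-k\|\to\phi(x)$, $k\in K$.

(b) $\phi$ is Gâteaux differentiable at $x$ if and only if $\partial\phi(x)$ is a singleton.

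By (5) and (a), each $f\in\partial\phi(x)$ satisfies

$$\phi(x+z)\le\phi(x)+f(z)+\|z\|\,\omega(\|z\|/\phi(x))\qquad\text{for all }z\in X.\tag{6}$$

Adding two instances of (6) shows that $T=-\partial\phi$ is submonotone on $\Omega$. From now on $G$ refers to this $T$.

The space $X$ has the *Kadec–Klee property* if a weakly convergent sequence converges in norm whenever its norms converge to the norm of its limit. Uniformly convex spaces have this property.

**Lemma 10.** *Consider $x\in G$ and a minimizing sequence $(k_n)$ for $x$. Some subsequence of $(f_{x-k_n})$ converges in norm to an element of $\partial\phi(x)$, which thus has norm one. If $X$ has the Kadec–Klee property, some subsequence of $(k_n)$ converges in norm.*

*Proof.* The function $y\mapsto\|y-k_n\|-\phi(y)$ is non-negative, and its value at $x$ is at most $\varepsilon_n^2$, for suitable positive numbers $\varepsilon_n\to0$. Ekeland's principle and the sum rule [7] give points $y_n\to x$ such that, for large $n$,

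$$f_{y_n-k_n}\in\partial\phi(y_n)+\varepsilon_nB(X^*).$$

By uniform smoothness, $\|f_{y_n-k_n}-f_{x-k_n}\|\to0$. Since $x\in G$, the distance from $f_{x-k_n}$ to the norm compact set $\partial\phi(x)$ tends to $0$. This proves the first assertion.

Pass to a subsequence along which $f_{x-k_n}\to f$ in norm and $x-k_n\to w$ weakly. Then $f(w)=\phi(x)$, so $\|w\|=\phi(x)=\lim\|x-k_n\|$. The Kadec–Klee property gives convergence in norm. ∎

Lau [13] proved that in a reflexive space with the Kadec–Klee property a generic point of $X\setminus K$ has a nearest point. For uniformly smooth spaces we obtain a parametric version, with no assumption on the closed set $K$.

**Theorem 11.** *Consider a non-empty closed proper subset $K$ of a uniformly smooth Banach space $X$, and $m\ge0$. There is a residual set of $\gamma\in C(I^m,X\setminus K)$ such that at every $x\in\gamma(I^m)$*

(i) *$\partial\phi(x)$ has dimension at most $m$, and $\partial\phi$ is norm upper semi-continuous;*

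(ii) *$\phi$ is Fréchet differentiable if it is Gâteaux differentiable;*

(iii) *if $X$ has the Kadec–Klee property, each minimizing sequence has a subsequence converging to a nearest point.*

*Proof.* Part (i) is Theorem 7, and it implies that $x\in G$. Part (ii) follows from (i), (b) and the Mean Value Theorem [6, Theorem 19]. Part (iii) is Lemma 10. ∎

Vlasov's argument travels away from $K$ at nearly unit rate along a single path. Corollary 9 allows us to travel towards $K$ at nearly unit rate from all starting points at once.

**Lemma 12.** *Suppose that $\partial\phi(x)$ is a singleton for every $x\in G$. Given $0<\sigma<1$, there is a continuous mapping $r:X\to K$ with $\|x-r(x)\|\le\phi(x)/\sigma$ for all $x\in X$.*

*Proof.* For $y\in G$ write $\partial\phi(y)=\{\phi'(y)\}$. The mapping $\phi'$ is norm continuous on $G$, and $\|\phi'(y)\|=1$ by Lemma 10.

Put $\beta=(1-\sigma)/4$, choose $0<\tau<1$ with $\omega(2\tau)\le\beta$, and put $\kappa=\beta\tau/2$. By Corollary 9 there is a continuous $h:\Omega\to G$ with $\|h(x)-x\|<\kappa\phi(x)$. A partition of unity then gives a continuous $v:\Omega\to B(X)$ with

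$$\phi'(h(x))(v(x))>1-\beta.$$

Define $s(x)=x-\tau\phi(x)v(x)$ on $\Omega$, and $s(x)=x$ on $K$. Since $\|s(x)-x\|\le\tau\phi(x)$, the mapping $s$ is continuous on $X$.

For $x\in\Omega$ put $d=\phi(x)$ and $y=h(x)$. Then $\phi(y)\ge d/2$, so by (6),

$$\begin{aligned}\phi(s(x))&\le\phi\bigl(y-\tau d\,v(x)\bigr)+\kappa d\\&\le\phi(y)-\tau d(1-\beta)+\tau d\,\omega(2\tau)+\kappa d\\&\le d-\tau d(1-3\beta)\le(1-\sigma\tau)\,d.\end{aligned}$$

The iterates of $s$ therefore satisfy

$$\phi(s^n(x))\le(1-\sigma\tau)^n\phi(x),\qquad\|s^{n+1}(x)-s^n(x)\|\le\tau(1-\sigma\tau)^n\phi(x).$$

They converge, uniformly on bounded sets, to a continuous $r:X\to K$. Summing the second estimate gives $\|x-r(x)\|\le\phi(x)/\sigma$. ∎

Fixed point arguments have long been used to deduce convexity from a continuous nearest point mapping [4]. The following finite dimensional argument applies to our approximate mappings. We use the Hartman–Stampacchia theorem [11]: if $E$ is finite dimensional and $\Gamma:B(E)\to E^*$ is continuous, there is an $f\in B(E)$ with $\Gamma(f)(g-f)\ge0$ for all $g\in B(E)$.

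**Lemma 13.** *Suppose that for each $\varepsilon>0$ there is a continuous $r:X\to K$ with $\|x-r(x)\|\le(1+\varepsilon)\phi(x)$ for all $x$. Then the weak closure of $K$ is the closed convex hull of $K$.*

*Proof.* Let $z$ be a convex combination of $k_1,\dots,k_n\in K$. Let $E$ be a non-zero finite dimensional subspace of $X^*$, and let $\delta>0$. It suffices to find $k\in K$ with

$$|g(k-z)|\le4\delta\|g\|\qquad\text{for all }g\in E.$$

Put $w_j=z-k_j$. By (5) there is an $R>0$ such that

$$\|Ru+w_j\|+\|Ru-w_j\|\le2R+\delta\qquad\text{for all }j\text{ and all }u\in S(X).$$

By convexity this holds for all $u\in B(X)$. Use a partition of unity to choose a continuous $u:S(E)\to B(X)$ with $f(u(f))>1-\delta/R$. Define a continuous mapping on $B(E)$ by

$$x(tf)=z+tR\,u(f)\qquad\text{for }f\in S(E),\ 0\le t\le1.$$

Given $f\in S(E)$, there is a $j$ with $f(w_j)\le0$, and so

$$\phi(x(f))\le\|Ru(f)+w_j\|\le2R+\delta-f\bigl(Ru(f)-w_j\bigr)\le R+2\delta.$$

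Take $r$ corresponding to $\varepsilon=\delta/(R+2\delta)$, and let $\Gamma(f)\in E^*$ be evaluation at $r(x(f))-z$. For $f\in S(E)$,

$$\Gamma(f)(f)=f\bigl(x(f)-z\bigr)-f\bigl(x(f)-r(x(f))\bigr)\ge(R-\delta)-(R+3\delta)=-4\delta.$$

At the point $f$ given by the Hartman–Stampacchia theorem we have $\Gamma(f)(f)=-\|\Gamma(f)\|$. So either $\Gamma(f)=0$, or $f\in S(E)$ and $\|\Gamma(f)\|\le4\delta$. In both cases $k=r(x(f))$ is as required. ∎

We can now state the counterpart of the convexity theorem of [6] for Gâteaux differentiability alone.

**Theorem 14.** *Consider a non-empty closed set $K$ in a uniformly smooth Banach space $X$ whose distance function $\phi$ is Gâteaux differentiable on $X\setminus K$. Then the weak closure of $K$ is convex, and for each $\varepsilon>0$ there is a continuous retraction $r$ of $X$ onto $K$ with*

$$\|x-r(x)\|\le(1+\varepsilon)\phi(x)\qquad\text{for all }x\in X.$$

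*In particular, $K$ is contractible and locally contractible.*

*Proof.* We may assume that $K\ne X$. By (b), $\partial\phi$ is single-valued on $\Omega$, so Lemmas 12 and 13 apply. The estimate for $r$ shows that it fixes each point of $K$. ∎

Lemma 12 uses single-valuedness only on $G$, where nearest points exist if $X$ has the Kadec–Klee property. This yields a multiplicity theorem in which neither the existence of nearest points nor any form of weak closedness is assumed.

**Corollary 15.** *Consider a non-empty closed set $K$ in a uniformly smooth Banach space $X$ with the Kadec–Klee property. If $K$ is not a retract of $X$, or if its weak closure is not convex, then some point of $X$ has at least two nearest points in $K$.*

*Proof.* Suppose that no point has two nearest points, and let $x\in G$. By Lemma 10, $x$ has exactly one nearest point $k$, and every minimizing sequence converges to it. By (a), $\partial\phi(x)=\{f_{x-k}\}$. Lemmas 12 and 13 now contradict the hypothesis. ∎

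Even for bounded sets, the conclusions of Theorem 14 cannot be strengthened to convexity of $K$ or to $\varepsilon=0$.

**Example 16.** Let $X$ be separable, infinite dimensional and uniformly smooth. Let $W$ be the bounded open convex complement of the set constructed in Theorem 2, and let $K$ be the boundary of $W$. On $W$ the distance to $K$ is the distance to $X\setminus W$, which is Gâteaux differentiable there. Outside $\overline W$ it is the distance to the convex set $\overline W$, which is Gâteaux differentiable by [6, Corollary 11]. So Theorem 14 applies to the bounded non-convex set $K$. By [6, Theorem 17], some point has no nearest point in $K$.

The weakly closed examples noted after Theorem 2 show that Theorem 14 fails in every space whose dual is not rotund. We have not determined whether uniform smoothness can be weakened to rotundity of the dual.

## References

1. A. R. Alimov and I. G. Tsar'kov, Connectedness and solarity in problems of best and near-best approximation, *Russian Math. Surveys* **71** (2016), 1–77.
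2. E. Asplund, Fréchet differentiability of convex functions, *Acta Math.* **121** (1968), 31–47.
3. E. Asplund, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.* **144** (1969), 235–240.
4. V. S. Balaganskii and L. P. Vlasov, The problem of convexity of Chebyshev sets, *Russian Math. Surveys* **51** (1996), 1127–1190.
5. J. M. Borwein and M. Fabian, On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability, *Canad. J. Math.* **45** (1993), 1121–1134.
6. J. M. Borwein, S. P. Fitzpatrick, and J. R. Giles, The differentiability of real functions on normed linear space using generalized subgradients, *J. Math. Anal. Appl.* **128** (1987), 512–534.
7. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
8. S. Fitzpatrick, Metric projections and the differentiability of distance functions, *Bull. Austral. Math. Soc.* **22** (1980), 291–312.
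9. P. G. Georgiev, Submonotone mappings in Banach spaces and applications, *Set-Valued Anal.* **5** (1997), 1–35.
10. J. Hagler and W. B. Johnson, On Banach spaces whose dual balls are not weak\* sequentially compact, *Israel J. Math.* **28** (1977), 325–330.
11. P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* **115** (1966), 271–310.
12. V. Klee, Remarks on nearest points in normed linear spaces, *in* "Proceedings of the Colloquium on Convexity, Copenhagen, 1965," pp. 168–176.
13. K.-S. Lau, Almost Chebyshev subsets in reflexive Banach spaces, *Indiana Univ. Math. J.* **27** (1978), 791–795.
14. J. Lindenstrauss and D. Preiss, On Fréchet differentiability of Lipschitz maps between Banach spaces, *Ann. of Math.* **157** (2003), 257–288.
15. J. Mujica, Separable quotients of Banach spaces, *Rev. Mat. Univ. Complut. Madrid* **10** (1997), 299–330.
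16. R. R. Phelps, "Convex Functions, Monotone Operators and Differentiability," 2nd ed., Lecture Notes in Mathematics, Vol. 1364, Springer-Verlag, Berlin, 1993.
17. D. Preiss and L. Zajíček, Fréchet differentiation of convex functions in a Banach space with a separable dual, *Proc. Amer. Math. Soc.* **91** (1984), 202–204.
18. H. P. Rosenthal, A characterization of Banach spaces containing $\ell^1$, *Proc. Nat. Acad. Sci. U.S.A.* **71** (1974), 2411–2413.
19. J. E. Spingarn, Submonotone subdifferentials of Lipschitz functions, *Trans. Amer. Math. Soc.* **264** (1981), 77–89.
20. T. Strömberg, A fundamental topological property of distance functions in Hilbert spaces, *Studia Math.* **279** (2024), 97–128.
21. H. Toruńczyk, Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds, *Fund. Math.* **101** (1978), 93–110.
22. L. P. Vlasov, Almost convex and Chebyshev sets, *Math. Notes* **8** (1970), 776–779.
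23. L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, *Czechoslovak Math. J.* **29** (1979), 340–348.
24. Nonconvex Chebyshev sets in real Hilbert spaces, preprint, arXiv:2612.13653, 2026.
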